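# Rounded stochastic approximation and the discrete barrier for dose-finding on fine grids

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Dose-finding trials use finitely many doses, and the simplest way to run the Robbins–Monro procedure on them is to round each update. The rounded procedure eventually stops moving, possibly at a wrong dose. This discrete barrier motivated the virtual observations of Cheung & Elkind (2010). In this article, we ask whether adding dose levels would remove it instead. We assume a smooth increasing mean response and outcomes of finite variance. As the grid is refined, the procedure with gain proportional to $1/i$ reaches the target dose and then follows a deterministic path, which can lead away from it. For a target toxicity probability below one half, the path ends strictly below the target dose, both for binary outcomes and for the Cheung–Elkind statistic with homoscedastic normal errors. In one example, a target of 10% becomes less than 2%. More generally, take any asymmetric noise and any nonincreasing Robbins–Monro gains $a_i$ that do not depend on the grid. The error vanishes as the numbers of cohorts and doses grow, at arbitrary relative rates, if and only if $ia_i\to0$, and the guaranteed rate is at best logarithmic. Nonincreasing gains tuned to a grid of mesh $1/K$ have minimax error of exact order $K^{-1/3}$, whereas virtual observations attain $K^{-1}$.

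*Some key words:* Discrete barrier; Gain sequence; Phase I trial; Robbins–Monro procedure; Rounding error; Skewness; Virtual observation.

## 1. INTRODUCTION

A phase I trial seeks the dose at which toxicity occurs with a given probability. This is a root-finding problem, and the procedure of Robbins & Monro (1951) was proposed for it by Anbar (1984). Since only finitely many doses are available, O'Quigley & Chevret (1991) rounded each update to the nearest one. Cheung & Elkind (2010) showed by example that rounding can trap the trial at a wrong dose, and Cheung (2010) observed that the probability of a move at cohort $i$ is $O(i^{-2})$ whenever the variance is finite. Their remedy for this discrete barrier keeps an unrounded dose in memory and updates it with a virtual observation.

These arguments concern a fixed grid. They leave open a simpler remedy: use more doses. Each rounding error is at most half the mesh, so one might expect the trial to stop near the target when the mesh is small.

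Related work on finite-precision algorithms does not settle the matter. Stalling of adaptive filters was studied by Gitlin et al. (1973), and by Bermudez & Bershad (1996) for constant gains and Gaussian data. Li et al. (2017) proved error bounds that vanish with the mesh for convex optimization with randomized rounding or a stored unrounded iterate. For rounding to the nearest level, they noted the stalling but gave no such bound. We know of no analysis of the rounded Robbins–Monro procedure under grid refinement.

We show that the expectation is false for the usual gains and for common toxicity statistics. Small observations are rounded away sooner than large ones. If the noise is skewed, the procedure therefore loses the ability to move in one direction before it loses the other. A finer grid makes the unbalanced moves smaller, but makes them more numerous in the same proportion. In § 3 we find the limiting dose. In § 4 we determine which gains avoid the problem and what accuracy they allow, and in § 5 we apply the results to toxicity outcomes. Proofs are in the Appendix.

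## 2. STOCHASTIC APPROXIMATION ON A FINE GRID

### 2.1. Problem formulation

Scale the dose range to $[0,1]$ and let the available doses be $0,\delta,2\delta,\ldots,1$, where $\delta=1/K$. Cohort $i$ receives dose $X_i$ and yields a statistic $W_i$ whose distribution given the past is $P_{X_i}$. Write $E_x$ for expectation under $P_x$ and let $f(x)=E_x(W)$. The target is the root $\theta\in(0,1)$ of $f$. Throughout we assume that, for some positive $\alpha$ and $L$ and all $x\ne y$ in $[0,1]$,

$$\alpha\le\frac{f(x)-f(y)}{x-y}\le L,\qquad E_x(W^2)\le L^2, \tag{1}$$

$$\int(1+w^2)\,|P_x-P_y|(dw)\le L|x-y|. \tag{2}$$

*Example 1 (binary outcomes).* Each cohort is one patient, who has a toxicity with probability $\pi(X_i)$, where $\pi$ has a positive continuous derivative. For a target probability $p=\pi(\theta)$, put $W_i=1-p$ after a toxicity and $W_i=-p$ otherwise.

*Example 2 (Cheung & Elkind, 2010).* A cohort gives $m\ge2$ independent normal measurements with mean $M(X_i)$ and standard deviation $\sigma(X_i)>0$, and toxicity means exceeding a threshold $y_0$. Put $W_i=\bar Y_i+cS_i-y_0$. Here $\bar Y_i$ and $S_i$ are the sample mean and standard deviation, $c=z_p/E\{S_i/\sigma(X_i)\}$, and $z_p$ is the upper $p$th normal quantile. Then $f=M+z_p\sigma-y_0$. We suppose that $M$ and $\sigma$ are continuously differentiable and that $f'>0$.

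Both examples satisfy (1) and (2). Let $Z$ have distribution $P_\theta$, so that $E(Z)=0$, and define

$$\Lambda(u)=E(Z-u)_+-E(-Z-u)_+ .$$

We call the noise *asymmetric* if $Z$ and $-Z$ have different distributions. We call it *right-skewed* if $\Lambda$ is nonnegative and not identically zero on $(0,\infty)$. Right-skewed noise is asymmetric.

**LEMMA 1.** *In Examples 1 and 2 with $p<1/2$, the noise is right-skewed.*

Thus normal measurements do not produce symmetric noise, because the statistic includes a standard deviation.

### 2.2. The procedures

Let $r(y)$ be the integer nearest to $y$, with ties resolved towards zero, and let $\Pi$ be the projection onto $[0,1]$. The rounded recursion with gains $a_i$ starts at $X_1=0$ and moves to the available dose nearest to $X_i-a_iW_i$:

$$X_{i+1}=\Pi\{X_i-\delta\, r(a_iW_i/\delta)\}. \tag{3}$$

Gains are *admissible* if they are positive, nonincreasing and free of $K$, with $\sum a_i=\infty$ and $\sum a_i^2<\infty$. Since $\mathrm{pr}(X_{i+1}\ne X_i)\le4L^2a_i^2/\delta^2$, the doses are then eventually constant with probability one. We denote the terminal dose by $X_\infty$. Accuracy is measured by

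$$e(n,K)=\{E(X_n-\theta)^2\}^{1/2},\qquad e^*(N)=\sup_{n\ge N,\,K\ge N}e(n,K).$$

The second quantity is the accuracy guaranteed by making both the trial and the grid large.

The virtual observation recursion starts at $X_1^*=0$, administers an available dose $X_i$ nearest to $X_i^*$, and sets

$$X_{i+1}^*=X_i^*-(i\beta)^{-1}\{W_i+\beta(X_i^*-X_i)\}. \tag{4}$$

The following routine bound, similar to those of Li et al. (2017), is our standard of comparison.

**LEMMA 2.** *Under (4) with $0<\beta<2\alpha$, we have $e(n,K)\le A(n^{-1/2}+K^{-1})$, where $A$ depends only on $\alpha$, $L$ and $\beta$.*

All remaining results concern recursion (3).

### 2.3. A persistent barrier: an illustration

Take Example 1 with $\pi(x)=x$, $p=0.1$ and $a_i=1/i$. On a continuum of doses this gain minimizes the asymptotic variance. On the grid, a nontoxic outcome can raise the dose only if $0.1/i>\delta/2$, that is, $i<0.2K$. A toxicity can lower it as long as $i<1.8K$. For about $1.6K$ patients, therefore, the dose can fall but cannot rise. Each fall is at least $1/K$, so the total effect does not shrink with the mesh. We show in § 5 that the terminal toxicity probability converges to a value below $0.02$.

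## 3. DESIGN PROPERTIES

Put

$$t_i=\delta/a_i,\qquad H(x,t)=E_x\{r(W/t)\},$$

so that the expected move before projection is $-\delta H(X_i,t_i)$. For the usual gain $a_i=(i\beta)^{-1}$, we have $t_i=i\beta/K$. Consider the equation

$$\beta\,\xi'(t)=-H\{\xi(t),t\}\quad(t>0),\qquad \xi(0+)=\theta. \tag{5}$$

A solution is a locally absolutely continuous path in $[0,1]$ that satisfies (5) almost everywhere, except that its velocity is zero when (5) would take it outside $[0,1]$.

**PROPOSITION 1.** *Let $a_i=(i\beta)^{-1}$ with $\beta>0$. Then (5) has a unique solution, the limit $\theta_\infty=\xi(\infty)$ exists, and*

$$\sup_{n\ge N,\,K\ge N}E|X_n-\xi(n\beta/K)|\to0\qquad(N\to\infty).$$

*In particular, $X_\infty\to\theta_\infty$ in probability as $K\to\infty$.*

The recursion is thus near the target when $n$ is large and $n/K$ is small. The next result shows that it need not stay there.

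**PROPOSITION 2.** *(a) If $P_x$ is stochastically increasing in $x$ and the noise is right-skewed, then $\theta_\infty<\theta$ for every $\beta>0$.*

*(b) Without these two assumptions,*

$$\lim_{\beta\to\infty}\beta(\theta-\theta_\infty)=\int_0^\infty\frac{\Lambda(u)}{u}\,du=E(Z\log|Z|).$$

Under (a), the two limits do not commute. Refining the grid and then lengthening the trial gives $\theta$, while the opposite order gives a strictly lower dose.

## 4. DESIGN CALIBRATION

### 4.1. Consistency

Since changing $\beta$ does not remove the bias in Proposition 2(a), we turn to general gains.

**PROPOSITION 3.** *Let the gains be admissible.*

*(a) If the noise is asymmetric, then $e^*(N)\to0$ if and only if $ia_i\to0$.*

*(b) If the noise is asymmetric, then $\sum_Ne^*(N)/N=\infty$. In particular, $e^*(N)$ is not $O\{(\log N)^{-1-\eta}\}$ for any $\eta>0$. The gains $a_i=\{\beta i\log(i+1)\}^{-1}$ with $0<\beta<\alpha/2$ attain $e^*(N)=O(1/\log N)$.*

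*(c) If the noise is symmetric, and $P_x$ is stochastically increasing or is a location-scale family, then $e^*(N)\to0$.*

Any asymmetry at all therefore rules out every gain proportional to $i^{-\gamma}$ with $1/2<\gamma\le1$. The gains that remain give at best a logarithmic guarantee, against $e^*(N)=O(N^{-1/2})$ for virtual observations.

### 4.2. Gains tuned to the grid

An investigator who knows $K$ may choose the gains and the sample size accordingly, for instance by stopping before the drift becomes appreciable. The following result gives the best worst-case order obtainable in this way.

**PROPOSITION 4.** *(a) If $a_i=(i\beta)^{-1}$ with $0<\beta<\alpha$, and $n=\lceil K^{2/3}\rceil$, then $e(n,K)\le AK^{-1/3}$, where $A$ depends only on $\alpha$, $L$ and $\beta$.*

*(b) For each $K\ge8$ there are two stochastically increasing families, satisfying (1) and (2) with $\alpha=1$ and $L=2$, with the following property. For every $n$ and every nonincreasing sequence of nonnegative gains, at least one of the two has $e(n,K)\ge K^{-1/3}/290$.*

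To guarantee accuracy $\varepsilon$ over this class, rounding needs of order $\varepsilon^{-3}$ doses. Virtual observations need of order $\varepsilon^{-1}$, which is the least possible because $\theta$ may lie midway between two doses.

## 5. APPLICATION TO TOXICITY OUTCOMES

For the two examples we can say more about the dose at which the trial finally stops.

**PROPOSITION 5.** *Consider Example 1 or 2 with $p<1/2$, and let $K\to\infty$.*

*(a) Let $a_i=(i\beta)^{-1}$. In Example 1, and in Example 2 with constant $\sigma$, the terminal dose converges in probability to a value below $\theta$ for every $\beta>0$. In Example 2 with general $\sigma$, this holds for all sufficiently large $\beta$.*

*(b) Let $a_i=(i^\gamma\beta)^{-1}$ with $1/2<\gamma<1$ and $\beta>0$. In both examples $X_\infty\to0$ in probability, wherever the target lies.*

*(c) In Example 1 with $p<1/4$ and admissible gains, $X_\infty\to\theta$ in probability if and only if $ia_i\to0$.*

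It might seem that a more slowly decreasing gain would help, since it postpones the barrier. By (b), such a power gain sends the trial to the bottom of the dose range.

We now complete the illustration of § 2.3. Write $r_1(t)=r(0.9/t)$ and $r_0(t)=r(0.1/t)$. Equation (5) becomes

$$\xi'=-r_1\xi+r_0(1-\xi),\qquad\xi(0+)=0.1.$$

If $r_0=j\ge1$, then $0.9/t>9j-4.5$, so that $r_1\ge9j-4\ge5r_0$. Hence $\xi$ never exceeds $1/6$. For $t\ge0.2$ we have $r_0=0$, and

$$\int_{0.2}^\infty r_1(t)\,dt=\sum_{j=1}^4\Big(\frac{0.9}{j-1/2}-0.2\Big)>2.21 .$$

Therefore $\pi(\theta_\infty)<e^{-2.21}/6<0.019$, against a target of $0.1$.

## 6. DISCUSSION

Virtual observations were introduced because trials have few doses. Our results show that, under asymmetric noise, more doses are no substitute for them. The cost of rounding is governed by $t_i$, the ratio of the mesh to the gain, and any admissible gain eventually makes this ratio large. Recursion (3) also describes the Robbins–Monro procedure with its iterate stored in fixed-point arithmetic. Under Proposition 2(a), extra digits delay the drift but do not remove it.

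The limits in this article are for $K\to\infty$, and we have not assessed their accuracy for the five or so doses of a typical trial. For heteroscedastic measurements with gain $(i\beta)^{-1}$, Proposition 3(a) applies for every $\beta$, but we have determined the sign of the terminal bias only for large $\beta$. We do not know whether the restriction $p<1/4$ in Proposition 5(c) is needed. Finally, Proposition 4(b) is a worst-case statement, and gains tuned to a known noise distribution may do better.

## APPENDIX

### Technical details

We first collect some bounds. The letter $A$ denotes constants free of $i$, $n$ and $K$. Rounding satisfies $|r(y)-y|\le1/2$ and $|r(y)|\le\min(2|y|,4y^2)$. By (1) and (2),

$$|H(x,t)-f(x)/t|\le1/2,\qquad E_x|r(W/t)|\le4L^2/t^2, \tag{A1}$$

$$|H(x,t)-H(y,t)|\le L|x-y|\min(2/t,\,4/t^2). \tag{A2}$$

With $D_x(u)=P_x(W>u)-P_x(W<-u)$, we also have

$$H(x,t)=\sum_{j\ge1}D_x\{(j-1/2)t\}. \tag{A3}$$

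Thus $H(x,\cdot)$ is a difference of two monotone functions on $(0,\infty)$. Projection does not increase the distance to any $z\in[0,1]$, so

$$E\{(X_{i+1}-z)^2\mid X_i\}\le(X_i-z)^2-2\delta(X_i-z)H(X_i,t_i)+4L^2a_i^2. \tag{A4}$$

Let the gains be admissible and write $v_i=e(i,K)^2$. Take $z=\theta$, and use (A1) and the inequality $t|d|\le\alpha d^2+t^2/(4\alpha)$. This gives

$$v_{i+1}\le(1-\alpha a_i)v_i+a_it_i^2/(4\alpha)+4L^2a_i^2 .$$

Choose $i_0$ with $\alpha a_{i_0}\le1$. Put $u_i=1$ for $i\le i_0$, and $u_{i+1}=(1-\alpha a_i)u_i+4L^2a_i^2$ for $i\ge i_0$. Since $t_i$ is nondecreasing, induction yields

$$v_n\le u_n+t_n^2/(4\alpha^2). \tag{A5}$$

The sequence $u_n$ is free of $K$ and tends to zero. Comparison with $A/n$ shows, as in Chung (1954), that $u_n=O(1/n)$ for the gains in Proposition 4(a). Comparison with $A/\log^2n$ shows that $u_n=O(1/\log^2n)$ for the gains in Proposition 3(b).

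Next let $h(t)=\min(1/2,4L^2/t^2)$, whose integral over $(0,\infty)$ is less than $3L$. By (A1), $-(x-\theta)H(x,t)\le|x-\theta|h(t)$. Hence (A4) gives $v_{i+1}\le\{v_i^{1/2}+\delta h(t_i)\}^2+4L^2a_i^2$. By induction and (A5), for $n\ge k$,

$$e(n,K)\le\zeta(k,K)+\delta\sum_{i=k}^{n-1}h(t_i),\qquad \zeta(k,K)^2=u_k+\frac{t_k^2}{4\alpha^2}+4L^2\sum_{i\ge k}a_i^2 . \tag{A6}$$

Here $\zeta(k,K)$ decreases in $K$, and $\lim_k\lim_K\zeta(k,K)=0$.

In Example 2, $W=f(x)+\sigma(x)Z_0$ with $Z_0=\bar\epsilon+cS-z_p$, where $\bar\epsilon$ is centred normal and $S$ is an independent scaled chi variable. The density $q$ of $Z_0$ is smooth, and $\int(1+|z|^3)(q+|q'|)\,dz<\infty$. Differentiating the density of $W$ with respect to $x$ then gives (2). In Example 1, (2) is immediate.

*Proof of Lemma 1.* In Example 1, $\Lambda(u)=(1-2p)u$ for $u\le p$, and $\Lambda(u)=p(1-p-u)_+$ for $u>p$.

For Example 2, first take a centred chi variable. Let the uncentred variable have mean $\mu$ and density $g(s)\propto s^{m-2}e^{-s^2/2}$. We count sign changes, as is usual for skewness inequalities (MacGillivray, 1981). We have $\Lambda''(u)=g(\mu+u)-g(\mu-u)$, which is positive for $u>\mu$. On $(0,\mu)$ it has the sign of

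$$(m-2)\log\frac{\mu+u}{\mu-u}-2\mu u,$$

a convex function vanishing at zero. So $\Lambda$ is first concave and then strictly convex. Since $\Lambda(0)=\Lambda(\infty)=0$, it is positive on $(0,\infty)$. Positive scaling preserves this property.

For a centred variable, the formula defining $\Lambda$ gives an odd function on the real line. Adding an independent centred normal variable with density $\phi$ therefore replaces $\Lambda(u)$ by

$$\int_0^\infty\Lambda(v)\{\phi(u-v)-\phi(u+v)\}\,dv,$$

which is positive for $u>0$. □

*Proof of Lemma 2.* Given $X_i^*=x$, the term in braces in (4) has variance at most $L^2$. Its mean is within $(L+\beta)\delta/2$ of $f(\Pi x)+\beta(x-\Pi x)$. This last quantity is $x-\theta$ times a number between $\min(\alpha,\beta)$ and $\max(L,\beta)$. Choose $1<\rho<2\min(\alpha/\beta,1)$ and put $v_i^*=E(X_i^*-\theta)^2$. Squaring (4) gives, beyond a fixed index,

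$$v_{i+1}^*\le(1-\rho/i)v_i^*+A(\delta^2/i+1/i^2).$$

The earlier terms are bounded, so $v_n^*\le A(\delta^2+1/n)$ by induction. Finally, $|X_n-\theta|\le|X_n^*-\theta|+\delta/2$. □

*Proof of Proposition 1.* We use the differential equation method (Kushner & Yin, 2003), treating $t=0$ and $t=\infty$ separately. The Skorokhod map confines a continuous path to $[0,1]$ by pushing it up only at $0$ and down only at $1$. It is well defined and Lipschitz in the supremum norm (Kruk et al., 2007). By (A2) and Picard iteration, the constrained differential equation has a unique solution from any initial value at any time $\tau>0$.

By (1) and (2), $H(\cdot,t)$ is the increasing function $f/t$ plus a function with Lipschitz constant $L/2$. The constraint can only bring two solutions $y_1,y_2$ closer, so

$$|y_1(t)-y_2(t)|\le e^{Lt/(2\beta)}|y_1(\tau)-y_2(\tau)|\qquad(t\ge\tau). \tag{A7}$$

By (A1), $H(x,t)$ has the sign of $x-\theta$ when $|x-\theta|>t/(2\alpha)$. The solution started from $\theta$ at time $\tau$ thus stays within $t/(2\alpha)$ of $\theta$. By (A7), these solutions converge locally uniformly as $\tau\to0$. Their limit is the unique solution of (5), and

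$$|\xi(t)-\theta|\le t/(2\alpha). \tag{A8}$$

Its total variation after time $T$ is at most $4L^2/(\beta T)$, so $\theta_\infty$ exists.

Fix $0<\tau<T$, and let $k$ and $l$ be the first indices with $t_k\ge\tau$ and $t_l\ge T$. For $n\le k$, (A5) and (A8) give

$$E|X_n-\xi(t_n)|\le u_n^{1/2}+t_k/\alpha .$$

For $k\le i<l$, the move before projection is $-\delta H(X_i,t_i)$ plus a martingale difference. The variances of these differences sum to at most $4L^2\sum_{i\ge k}a_i^2$, which tends to zero as $K\to\infty$. Moreover,

$$\delta\sum_{i=k}^{l-1}\ \sup_x\ \sup_{t_i\le t\le t_{i+1}}|H(x,t)-H(x,t_i)|\to0 .$$

Indeed, for each fixed $x$ the sum is $O(\delta)$ by bounded variation, and (A2) lets us approximate the supremum over $x$ by a finite maximum.

Let $y$ be the solution started from $X_k$ at time $t_k$. The Skorokhod map, applied to the linearly interpolated partial sums of the unprojected moves, returns $X_n$ at time $t_n$. Doob's inequality, (A2) and Gronwall's inequality now give $\max_{k\le n\le l}|X_n-y(t_n)|\to0$ in probability, and hence in mean. By (A7),

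$$\limsup_{K\to\infty}\max_{k\le n\le l}E|X_n-\xi(t_n)|\le e^{LT/(2\beta)}\tau/\alpha .$$

After index $l$, the expected total movement is at most $\sum_{i\ge l}4L^2\delta/t_i^2$, which tends to $4L^2/(\beta T)$. Let $N\to\infty$, then $\tau\to0$, and then $T\to\infty$. □

*Proof of Proposition 2.* By (A1), $|H(\theta,t)|\le h(t)$, so $J(s)=\int_s^\infty H(\theta,t)\,dt$ is continuous on $[0,\infty)$. Integrating (A3) gives

$$J(s)=\sum_{j\ge1}\frac{\Lambda\{(j-1/2)s\}}{j-1/2}\qquad(s>0).$$

This is a Riemann sum for $\Lambda(u)/u$, which is continuous and bounded in absolute value by $\min(1,L^2/u^2)$. Hence $J(0)=\int_0^\infty\Lambda(u)u^{-1}du$. Also,

$$\int_\varepsilon^\infty\frac{\Lambda(u)}u\,du=E\big[\{Z\log|Z|-(1+\log\varepsilon)Z+\varepsilon\,\mathrm{sgn}(Z)\}1(|Z|>\varepsilon)\big].$$

Since $|E\{Z1(|Z|>\varepsilon)\}|\le\varepsilon$, letting $\varepsilon\to0$ gives $J(0)=E(Z\log|Z|)$.

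For (a), right-skewness gives $J\ge0$ and $J(0)>0$. Write

$$H\{\xi(t),t\}=H(\theta,t)+\kappa(t)\{\xi(t)-\theta\},$$

where $0\le\kappa(t)\le4L/t^2$ by stochastic monotonicity and (A2). The function $w(t)=\exp(-\beta^{-1}\int_t^\infty\kappa)$ is positive and nondecreasing on $(0,\infty)$, with $w(\infty)=1$. Set $w(0)=w(0+)$ and $\xi(0)=\theta$.

Suppose that $\theta_\infty\ge\theta$. Let $s$ be the last time at which $\xi=0$, with $s=0$ if there is none. After time $s$ the constraint can act only downwards, so $\{w(\xi-\theta)\}'\le-wH(\theta,\cdot)/\beta$. Integration by parts gives

$$\theta_\infty-\theta\le w(s)\{\xi(s)-\theta\}-\frac1\beta\Big\{J(s)w(s)+\int_s^\infty J\,dw\Big\}.$$

If $s>0$, the first term is negative and the second is nonpositive. If $s=0$, the first term vanishes, and the expression in the large braces is at least $w(\varepsilon)\min_{[0,\varepsilon]}J$, which is positive for small $\varepsilon$. Either case is a contradiction.

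For (b), (A1) and (A8) bound $|H\{\xi(t),t\}|$ by $\min\{L/(2\alpha)+1/2,\,4L^2/t^2\}$, which is integrable and free of $\beta$. Hence $\sup_t|\xi(t)-\theta|=O(1/\beta)$, and the constraint is inactive for large $\beta$. By (A2) and dominated convergence,

$$\beta(\theta-\theta_\infty)=\int_0^\infty H\{\xi(t),t\}\,dt\to J(0).\qquad\square$$

*Proof of Proposition 3.* We begin with the upper bounds. Let $\varepsilon_k=\sup_{i\ge k}ia_i$. For $i\ge k$ we have $t_i\ge i\delta/\varepsilon_k$, so $\delta\sum_{i\ge k}h(t_i)\le3L\varepsilon_k$. By (A6),

$$e^*(N)\le\zeta(k,N)+3L\varepsilon_k\qquad(k\le N).$$

Letting $N\to\infty$ and then $k\to\infty$ proves sufficiency in (a). Taking $k=\lceil N^{1/2}\rceil$ gives the rate in (b). In (c), $(x-\theta)H(x,t)\ge0$ because $r$ is odd and nondecreasing. Then (A4) and (A5) give $e^*(N)\le\zeta(k,N)$ for $k\le N$, which proves (c).

Now suppose that the noise is asymmetric, so that $I=\int_0^\infty u|D_\theta(u)|\,du$ is positive and finite. By (A3), $H(\theta,2u)=D_\theta(u)+D_\theta(3u)+D_\theta(5u)+\cdots$, whence

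$$\int_0^\infty u|H(\theta,2u)|\,du\ge I(1-3^{-2}-5^{-2}-\cdots)>0 .$$

Thus $H(\theta,\cdot)$ is nonzero at some continuity point. There are therefore $T>0$, $\lambda>1$ and $c_0>0$ such that $tH(\theta,t)$ has constant sign and absolute value at least $c_0$ on $[T,\lambda^2T]$.

We next show that

$$|E(X_{i+1}-X_i)+a_it_iH(\theta,t_i)|\le Aa_i\{e(i,K)+a_i\}. \tag{A9}$$

Without projection, this follows from (A2). The correction due to projection is at most $2a_i|W_i|$. Put $d=\min(\theta,1-\theta)/2$. If $|X_i-\theta|\le d$, the correction vanishes unless $2a_i|W_i|>d$, so its conditional mean is at most $4L^2a_i^2/d$. Otherwise its conditional mean is at most $2La_i|X_i-\theta|/d$. This proves (A9).

Divide the cohorts into consecutive blocks $B_j=\{i:\lambda^{-j-1}<a_i\le\lambda^{-j}\}$, and put

$$G_j=\sum_{i\in B_j}a_i,\qquad K_j=\lfloor\lambda^j/T\rfloor,\qquad e_j=e^*(\lambda^{j/2}).$$

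For large $j$ we have $K_j\ge\lambda^{j/2}$, and on the grid with $K=K_j$ every $i\in B_j$ has $t_i\in[T,\lambda^2T]$.

Suppose that $G_j\ge2\lambda^{-j/2}$. The last $\lceil|B_j|/2\rceil$ indices of $B_j$ are then all at least $G_j\lambda^j/2\ge\lambda^{j/2}$, and their gains have sum $G_j'\ge G_j/(2\lambda)$. The mean dose changes by at most $2e_j$ across these indices. Summing (A9) over them gives

$$2e_j\ge G_j'(c_0-Ae_j-A\lambda^{-j}).$$

It follows that, for all large $j$ and whatever the size of $G_j$,

$$\min(G_j,1)\le Ae_j+2\lambda^{-j/2}.$$

Since $\sum G_j=\infty$, we obtain $\sum e_j=\infty$. As $e^*$ is nonincreasing, this is equivalent to $\sum e^*(N)/N=\infty$, which completes (b). If $e^*(N)\to0$, then $G_j\to0$, and for $i\in B_j$,

$$ia_i\le\lambda^{-j}\sum_{k\le j}|B_k|\le\lambda\sum_{k\le j}\lambda^{k-j}G_k\to0 .$$

This completes (a). □

*Proof of Proposition 4.* Part (a) follows from (A5), which gives $v_n\le A(n^{-1}+n^2K^{-2})$.

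For (b), let $W$ take the values $-1$, $\eta$ and $1$ with probabilities $(1-x)/2$, $1/2$ and $x/2$. Then $f(x)=x-\theta$ with $\theta=(1-\eta)/2$. The two families are given by $\eta=0$ and $\eta=K^{-1/3}\le1/2$. Put

$$b_i=\delta r(a_i/\delta),\qquad c_i=\delta r(a_i\eta/\delta),\qquad q_i=E(X_i-1/2)^2 .$$

The $b_i$ are nonincreasing, and $0\le c_i\le b_i$. Given $X_i=1/2+y$, the second moment about $1/2$ of the next dose, before projection, is

$$(1-2b_i)y^2+b_i^2/2-c_iy+c_i^2/2. \tag{A10}$$

Let $k$ be the first index with $b_k\le1/4$, or $k=n$ if there is none before $n$. Define $s_k=1/4$ and $s_{i+1}=(1-2b_i)s_i+b_i^2/2$ for $k\le i<n$. This sequence is the same for both families. Since $s_{i+1}-b_i/4=(1-2b_i)(s_i-b_i/4)$, induction gives $s_{i+1}\ge b_i/4$.

Take $\eta=0$. If $k=1$, then $q_k=1/4$. If $k>1$, the preceding step leaves the dose unchanged with conditional probability at least $1/2$, and moves it by at least $1/4$ with conditional probability at least $1/4$. In both cases $q_k\ge1/256=s_k/64$. For $k\le i<n$, projection matters only at a distance $x<b_i$ from an endpoint, where it reduces (A10) by

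$$(x/2)(b_i-x)(1+b_i-x)\le b_i^2/4 .$$

Hence $q_{i+1}\ge(1-2b_i)q_i+b_i^2/4$, and

$$e(n,K)\ge s_n^{1/2}/8. \tag{A11}$$

Now take $\eta=K^{-1/3}$. If $c_i>0$, then $a_i>\delta/(2\eta)\ge\delta$. It follows that $b_i\ge a_i/2>\eta^2/4$ and $c_i\le2a_i\eta\le4\eta b_i$.

We claim that $q_i^{1/2}\le(2s_i)^{1/2}+4\eta$ for $k\le i\le n$. This is clear for $i=k$. If it holds at $i$, then (A10) gives

$$q_{i+1}\le2s_{i+1}+4\eta(2-3b_i)(2s_i)^{1/2}+16\eta^2 .$$

The claim follows at $i+1$, because $s_{i+1}\ge(1-2b_i)s_i\ge(1-3b_i/2)^2s_i$.

Let $l$ be the least index in $[k,n]$ such that $c_i=0$ for $l\le i<n$. If $l=k$, then $q_l\le s_l$. Otherwise $s_l\ge b_{l-1}/4\ge\eta^2/16$, and the claim gives $q_l\le18^2s_l$. By (A10), the inequality $q_i\le18^2s_i$ persists from $l$ to $n$. The target is at distance $\eta/2$ from $1/2$, so

$$e(n,K)\ge\eta/2-18s_n^{1/2}. \tag{A12}$$

The larger of the bounds (A11) and (A12) is at least $\eta/290$. □

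*Proof of Proposition 5.* Part (a) follows from Lemma 1 and Propositions 1 and 2. The family is stochastically increasing in Example 1, and in Example 2 when $\sigma$ is constant.

For (b), we first find $0<T_1<T_2$ and $c_0>0$ such that, for all $x$,

$$H(x,t)\ge0\quad(t\ge T_1),\qquad H(x,t)\ge c_0x\quad(T_1\le t\le T_2). \tag{A13}$$

In Example 1, take $T_1=2p$, $T_2=1$ and $c_0=\alpha$. In Example 2, put $b=z_p+\max|f/\sigma|$ and $y=u/\sigma(x)$. Then

$$P_x(W<-u)\le\mathrm{pr}(\bar\epsilon>y-b),\qquad P_x(W>u)\ge\mathrm{pr}(cS>2b+1)\,\mathrm{pr}(\bar\epsilon>y-b-1).$$

The ratio of the second bound to the first tends to infinity with $u$, uniformly in $x$. Thus $D_x(u)>0$ for all $x$ and all large $u$. Since $D_x(u)$ is jointly continuous, (A3) gives (A13).

The number of indices with $T_1\le t_i\le T_2$ is of order $K^{1/\gamma}$. Applying (A4) with $z=0$ gives, for some $c_1>0$,

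$$E(X_\infty^2)\le\exp(-c_1K^{1/\gamma-1})+4L^2\sum_{i:\,t_i\ge T_1}a_i^2\to0 .$$

In (c), sufficiency follows from Proposition 3(a), since $E(X_\infty-\theta)^2\le e^*(K)^2$. For necessity, suppose that $\limsup ia_i>0$ and that $X_\infty\to\theta$ in probability. As $p<1/4$, we can choose $\rho$ with

$$p/(1-p)<\rho<2p/(1+2p).$$

There is a sequence $l\to\infty$ along which $la_l$ is bounded away from zero and $ka_k\le\{1+o(1)\}la_l$, where $k=\lceil\rho l\rceil$. If the upper limit of $ia_i$ is finite, take a sequence attaining it. Otherwise take the indices of successive maxima.

For each such $l$, use the least $K$ for which $t_l<2(1-p)$. Then $K\to\infty$, $t_l\to2(1-p)$, and $l\delta=la_lt_l$ is bounded away from zero. Also $t_k=t_la_l/a_k>2p$ eventually. From cohort $k$ onwards the dose therefore never rises, and up to cohort $l$ each toxicity lowers a positive dose by at least $\delta$. Since $X_i\ge X_\infty$ for $i\ge k$,

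$$E(X_k-X_\infty)\ge(l-k+1)\,\delta\,E\{\pi(X_\infty)1(X_\infty>0)\}\ge\{p-o(1)\}(1-\rho)l\delta .$$

On the other hand, (A6) and $h\le1/2$ give $E(X_k-X_\infty)\le\rho l\delta/2+o(1)$. These bounds are incompatible, because $p(1-\rho)>\rho/2$. □
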